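# Satisficing with Rounded Discounted Sums: Zero and Non-Zero Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Kavraki, Vardi, and Wells handle fractional discount factors $1+2^{-k}$ in reactive synthesis by replacing the discounted sum with a rounded version, $\mathsf{DSLow}$. They define comparator automata for $\mathsf{DSLow}$ at every threshold, but construct one only at threshold zero. We ask what happens at the other thresholds.

When the weight bound is at least $2^{k-1}$, zero is the only threshold strictly between the extreme values of $\mathsf{DSLow}$ that has an $\omega$-regular comparator. At every other such threshold, a deterministic automaton with tolerance $\eta$ needs $\Theta(\log(1/\eta))$ states, with the other parameters fixed.

The computational complexity also changes. With the discount factor part of the input and weights in binary, games with threshold zero are in $\mathsf{NP}\cap\mathsf{coNP}$. With a non-zero threshold in the input, the comparison is $\#\mathsf P$-hard under Turing reductions, even for a single sequence with at most three non-zero weights.

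## 1 Introduction

A satisficing goal asks that the discounted sum of the rewards along every execution meet a threshold. For integer discount factors, such a goal is recognized by a *comparator automaton* (Bansal, Chaudhuri, and Vardi 2022). It can therefore be combined with temporal goals by a product construction (Bansal, Chatterjee, and Vardi 2021). For fractional discount factors, comparators generally do not exist. Which individual thresholds have one is listed as open by Bertrand et al. (2026).

Bansal, Kavraki, Vardi, and Wells (2022), henceforth BKVW, respond by changing the aggregate function. They round the running gap down to a fixed resolution after every step, as in the gap rounding of Boker and Henzinger (2014). They call the normalized limit $\mathsf{DSLow}$; see also Bansal (2020).

Their Definition 1 introduces a comparator for $\mathsf{DSLow}(W)\ge v$ for every rational $v$, and their construction treats $v=0$. For other thresholds they test a different condition, $\mathsf{DSLow}(W-V)\ge0$, where $V$ has discounted sum $v$. This suffices for sound synthesis. Since $\mathsf{DSLow}$ is not linear, it does not tell us whether the comparators of Definition 1 exist.

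This work answers that question, and also examines the cost of making the comparison. Let the discount factor be $d=1+2^{-k}$ and the weight bound be $\mu$.

- **Comparators.** Suppose $\mu\ge2^{k-1}$, which is no restriction when $d=3/2$. Then no non-zero threshold strictly between the extreme values of $\mathsf{DSLow}$ has a comparator. With tolerance $\eta$, the optimal deterministic automaton has $\Theta(\log(1/\eta))$ states (Theorems 1 and 2).
- **Synthesis at zero.** With $k$ and the number of precision bits in unary and weights in binary, the game that BKVW build from a parity game and their comparator is exponentially large. Deciding its winner is nevertheless in $\mathsf{NP}\cap\mathsf{coNP}$ (Theorem 3).
- **Hardness away from zero.** With the same encoding, comparing $\mathsf{DSLow}(a_0a_1a_20^\omega)$ with a given positive threshold is $\#\mathsf P$-hard under Turing reductions (Theorem 4). The unrounded sum of this sequence is just $a_0+a_1/d+a_2/d^2$.

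The usual routes to non-regularity are unavailable here. One route exhibits undecided gaps that are arbitrarily close to each other (Boker and Henzinger 2014), and rounding is designed to prevent this. Another shows that no ultimately periodic sequence attains the threshold. But for $d=3/2$ and approximation factor $1/4$,
$$\mathsf{DSLow}((-1)0^\omega)=-\tfrac{81}{128}K(3),$$
where $K(3)=1.62227\ldots$ is the Josephus constant of Odlyzko and Wilf (1991). As far as we know, this constant has not been proved irrational.

We instead show that an accurate automaton must implicitly track the low-order digits of the rounded gap. The last step is a divisibility argument familiar from rational-base numeration (Akiyama, Frougny, and Sakarovitch 2008).

Our hardness proof makes the rounding errors count the roots of a quadratic congruence, using an encoding in the style of Manders and Adleman (1978). Rounding is known to make reachability hard for linear systems of unbounded dimension (Baier et al. 2020). Our system has one variable.

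## 2 Preliminaries

### 2.1 Rounded Discounted Sums

Let $k,p,\mu\ge1$ be integers and $\Sigma=\{-\mu,\dots,\mu\}$. The approximation factor is $2^{-p}$. Throughout,
$$q=2^k,\qquad P=q+1,\qquad d=P/q,\qquad m=2^{k+p},\qquad B=\mu mq .$$
Note that $m\ge2q\ge4$. The discounted sum of $W=w_0w_1\cdots$ is $\mathit{DS}(W)=\sum_t w_t/d^t$. We write $\{y\}$ for the fractional part of $y$.

We measure gaps in units of the resolution $1/m$. Put
$$f(n)=\lfloor dn\rfloor=n+\lfloor n/q\rfloor .$$
The *orbit* of an integer $n$ on $W$ is given by $n_0=n$ and $n_{t+1}=f(n_t)+mw_t$. For a finite word $u$, let $f_u(n)$ be the integer reached from $n$ after reading $u$, and let $n(u)=f_u(0)$. The lower gap value of BKVW is $n(u)/m$. Hence
$$\mathsf{DSLow}(W)=\frac dm\,\Phi(0,W),\qquad\text{where}\quad \Phi(n,W)=\lim_{t\to\infty}\frac{n_t}{d^t}.$$

**Lemma 1.**

1. *The map $f$ is strictly increasing, and $f(qh+i)=Ph+i$ for $0\le i<q$. In particular, $f(n+qh)=f(n)+Ph$.*
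2. *$\Phi(n,W)=n+\frac md\mathit{DS}(W)-E$ for some $E\in[0,q-1]$. On $\Sigma^\omega$ the middle term lies in $[-B,B]$, and it equals $\pm B$ on $(\pm\mu)^\omega$.*
3. *$\Phi$ is non-decreasing in $n$, and $\Phi(f_u(n),W)=d^{|u|}\Phi(n,uW)$.*

*Proof.* Items 1 and 3 follow from the definitions. For item 2, unfold $n_{t+1}=dn_t+mw_t-\{n_t/q\}$. Then use $\{n_t/q\}\le1-1/q$ and $\sum_{t\ge0}d^{-t-1}=q$. ∎

### 2.2 Automata and Games

**Comparator automata.** A *comparator* for a threshold $v\in\mathbb R$ and a relation $\mathsf R\in\{<,\le,\ge,>\}$ is a Büchi automaton for $\{W\in\Sigma^\omega:\mathsf{DSLow}(W)\mathrel{\mathsf R}v\}$.

An automaton is *$\eta$-accurate at $v$* if it accepts whenever $\mathsf{DSLow}(W)\ge v+\eta$ and rejects whenever $\mathsf{DSLow}(W)\le v-\eta$. Recall that Büchi languages are closed under complement and are recognized by deterministic parity automata.

**Quantitative games.** A game is a finite graph $(V,E)$ without dead ends, with an initial vertex and integer edge weights $\gamma$. Each vertex belongs to the system or to the environment. We use the following facts, with numbers in binary.

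- Discounted-sum games have optimal strategies, and comparing their value with a rational number is in $\mathsf{NP}\cap\mathsf{coNP}$ (Zwick and Paterson 1996). With one player this is a linear program.
- In an *energy game*, the system must keep an initial credit plus the running sum of weights non-negative. Deciding whether a given credit suffices is in $\mathsf{NP}\cap\mathsf{coNP}$, and in $\mathsf P$ with one player (Bouyer et al. 2008).
- The least sufficient credits in an energy game form the least vector $z\ge0$ such that $z(s)+\gamma(s,s')\ge z(s')$ for some edge at each system vertex and every edge at each environment vertex (Brim et al. 2011).
- Parity games are in $\mathsf{NP}\cap\mathsf{coNP}$ (Emerson, Jutla, and Sistla 1993).

## 3 Problem Formulation and Overview

Call a threshold $v$ *interior* if
$$\mathsf{DSLow}((-\mu)^\omega)<v<\mathsf{DSLow}(\mu^\omega).$$
By Lemma 1, every $v$ with $|v|\le\mu2^k$ is interior.

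**Problem (Thresholds of the Rounded Discounted Sum).** *Which interior thresholds have a comparator? How hard is it to decide whether the system can ensure that $\mathsf{DSLow}$ meets a threshold?*

**Overview.** At threshold zero, an orbit whose outcome is still undecided stays bounded. At a non-zero threshold, it stays near a target that grows like $d^t$. Its distance from the target is bounded, but its future rounding errors depend on its residues modulo arbitrarily high powers of $q$.

Section 4 shows that, for $\mu\ge2^{k-1}$, no finite automaton can follow these errors. Section 5 shows that their sum can encode a hard counting problem. The two longer proofs are given in full in the Appendix.

## 4 Comparators for the Rounded Sum

### 4.1 Threshold Zero

The following lemma is essentially the construction of BKVW.

**Lemma 2.** *Let $W\in\Sigma^\omega$. Then $\Phi(n,W)\ge0$ iff the orbit is bounded below, iff it never falls below $-B$. Also, $\Phi(n,W)>0$ iff the orbit reaches a value of at least $B+q$. Hence threshold zero has comparators for all four relations.*

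*Proof.* Lemma 1 gives $n_t-B-q<d^t\Phi(n,W)\le n_t+B$ for every $t$, and the equivalences follow. An automaton therefore needs to store $n_t$ only while $-B\le n_t<B+q$. ∎

The co-safety automaton of BKVW recognizes the strict relation, although it is stated for $\ge$. For example, $0^\omega$ has value zero and never reaches the accepting sink. This does not affect the soundness of their algorithm.

### 4.2 Non-Zero Thresholds

**Theorem 1.** *Fix $k,p\ge1$, a weight bound $\mu\ge2^{k-1}$, and an interior threshold $v\ne0$. As $\eta\to0$, the least number of states of a deterministic parity automaton that is $\eta$-accurate at $v$ is $\Theta(\log(1/\eta))$.*

*Proof Sketch.* The upper bound stores the time together with the rounded gap.

For the lower bound, pump a cycle of an $N$-state automaton to obtain several prefixes of length $O(N)$ that reach the same state. Follow their orbits on all undecided continuations of length $D$, where $D=\log_d(1/\eta)-O(N)$. Accuracy allows only a bounded number of patterns, so two of these families of orbits end as translates of each other.

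The image of $f$ misses exactly one residue modulo $P$, and this lets us pull the translation back one step at a time. We obtain a non-zero integer of size $2^{O(N)}$ that is divisible by $q^{D-O(1)}$. Thus $D=O(N)$. See Appendix A.1. ∎

**Theorem 2.** *Let $\mu\ge2^{k-1}$, $v\in\mathbb R$, and $\mathsf R\in\{<,\le,\ge,>\}$. A comparator for $v$ and $\mathsf R$ exists if and only if $v=0$ or $v$ is not interior.*

*Proof.* A comparator, or its complement, yields one deterministic parity automaton that is $\eta$-accurate for every $\eta>0$. Theorem 1 rules this out for interior $v\ne0$. Lemma 2 covers $v=0$.

It remains to treat thresholds that are not interior. If $W\ne\mu^\omega$, then at the first differing letter its orbit falls at least $m\ge2q$ below that of $\mu^\omega$. By Lemma 1, its value is strictly smaller. Likewise, $(-\mu)^\omega$ is the only minimizer. The language is therefore empty, one of these two singletons, or the complement of such a set. ∎

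## 5 Synthesis from Rounded Satisficing Goals

In this section $k$ and $p$ are written in unary, which amounts to writing $d$ and $2^{-p}$ as binary fractions. Weights and thresholds are written in binary.

### 5.1 Threshold Zero

The comparator of Lemma 2 is exponentially large in this encoding. It does not have to be built.

**Theorem 3.**

1. *Deciding whether the system can ensure $\mathsf{DSLow}\ge0$ is in $\mathsf{NP}\cap\mathsf{coNP}$. It is in $\mathsf P$ if the environment has no choices. Memoryless strategies suffice for the system.*
2. *Deciding whether the system can ensure both $\mathsf{DSLow}>0$ and a given parity condition on the vertices is in $\mathsf{NP}\cap\mathsf{coNP}$.*

*Proof.* Let $\psi(s)$ be the least integer $n$ such that the system can ensure $\Phi(n,W)\ge0$ from vertex $s$. Let $\mathrm{val}(s)$ be the value of the unrounded game, and put $\xi(s)=\lceil-m\,\mathrm{val}(s)/d\rceil$. By Lemma 1,
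$$\xi(s)\le\psi(s)\le\xi(s)+q-1. \tag{1}$$

Say that an edge condition *holds at $s$* if it holds for some outgoing edge when the system owns $s$, and for all outgoing edges otherwise. Call an integer vector $y$ *safe* if
$$f(y(s))+m\gamma(s,s')\ge y(s')$$
holds at every $s$.

The vector $\psi$ is safe. Conversely, the witnessing edges of a safe vector $y$ form a memoryless strategy. Under this strategy, an orbit started at $y(s)$ never falls below the value of $y$ at the current vertex, so it wins by Lemma 2. Hence $\psi$ is the least safe vector.

We compute $\psi$ in rounds, maintaining a vector $\ell$ with $\xi\le\ell\le\psi$. Initially $\ell=\xi$. In each round, put $h(s)=\lfloor\ell(s)/q\rfloor$ and $\theta(s)=q(h(s)+1)$. Let $y\ge\ell$ be the least integer vector such that, for every $s$,
$$y(s)\ge\theta(s),\qquad\text{or}\qquad y(s)+h(s)+m\gamma(s,s')\ge y(s')\ \text{ holds at }s. \tag{2}$$

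The vector $y-\ell$ consists of the least credits in an energy game. Its edge weights are $\ell(s)+h(s)+m\gamma(s,s')-\ell(s')$. Before each move from $s$, the system may instead pay $\theta(s)-\ell(s)$ and leave to a sink with a zero-weight loop.

Since $f(n)=n+h(s)$ for $\ell(s)\le n<\theta(s)$, the vector $\psi$ satisfies (2). Hence $y\le\psi$. If $y(s)<\theta(s)$ for all $s$, then $y$ is safe and equals $\psi$. Otherwise we replace $\ell$ by $y$, which increases some $h(s)$. By (1), each $h(s)$ increases at most once, so there are at most $|V|+1$ rounds.

Using binary search, we thus compute $\psi$ in polynomial time with oracles for discounted-sum games and energy games. If the environment has no choices, all queries are one-player games. Item 1 follows, because $\mathsf P^{\mathsf{NP}\cap\mathsf{coNP}}=\mathsf{NP}\cap\mathsf{coNP}$.

For item 2, observe that $f(q-1-n)=q-1-f(n)$, and so $\Phi(q-1,-W)=-\Phi(0,W)$. By determinacy of safety games, the system can ensure $\mathsf{DSLow}>0$ iff the environment cannot ensure $\Phi(q-1,-W)\ge0$. The algorithm above decides this after exchanging the players and negating the weights.

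Apply this test to the subgame on the system's parity winning region, and answer no if the initial vertex lies outside that region. A strategy for both goals must stay in the region. Conversely, a strategy for the strict goal in the subgame eventually brings the orbit to at least $B+q$. The system can then switch to its parity strategy. ∎

An $\mathsf{LTL}$ goal is handled by first taking the product with its deterministic parity automaton. The bound in item 2 then refers to the size of that product.

### 5.2 Non-Zero Thresholds

Away from zero, the problem is hard even when neither player has a choice and near-ties are excluded.

**Theorem 4.** *Fix $p\ge1$. The following problem is $\#\mathsf P$-hard under polynomial-time Turing reductions: given $k$, integers $a_0,a_1,a_2$, and a rational $v>0$, decide whether*
$$\mathsf{DSLow}(a_0a_1a_20^\omega)\ge v .$$
*This holds even if the answer may be arbitrary when the two sides differ by less than $4^{-k}$.*

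*Proof Sketch.* Three letters steer the orbit to any integer $n$. For $t$ much smaller than $q$, the subsequent rounding errors $\{f^t(n)/q\}$ follow a polynomial in $t$ modulo one. Its coefficients are read from the base-$q$ digits of $n$. With a quadratic polynomial, sums of these errors count the roots of a congruence in an interval.

The oracle reveals only the limit $\Phi(n,0^\omega)$, to which all later errors contribute too. We remove them by locating a jump of this monotone function and finding where the jump has moved after $T$ steps. This identifies the $T$-th iterate exactly. See Appendix A.2. ∎

## 6 Conclusion

Rounding the gap gives a finite comparator at threshold zero. For $\mu\ge2^{k-1}$ it gives one at no other interior threshold, so BKVW could not have extended their construction to all of Definition 1. Their practice of subtracting the threshold before rounding avoids this obstruction.

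We have not determined whether Theorem 1 holds for $\mu<2^{k-1}$. We also leave open whether exact comparison with a non-zero rational threshold is decidable, even for ultimately periodic sequences.

## Appendix: Complete Proofs

### A.1 Proof of Theorem 1

Assume that $\mu\ge q/2$ and that $v\ne0$ is interior. Constants may depend on $k,p,\mu,v$. Put $c=vm/d$ and $X=B+q$.

The *offset* of a finite word $u$ is $x(u)=n(u)-cd^{|u|}$. It satisfies
$$x(ua)=d\,x(u)+ma-\{n(u)/q\}, \tag{3}$$
and, by Lemma 1,
$$d^{|u|}\big(\Phi(0,uW)-c\big)=x(u)+\tfrac md\mathit{DS}(W)-E,\qquad 0\le E\le q-1. \tag{4}$$

Call $u$ *live* if $|x(u)|\le B-q$, and *centered* if $|x(u)|\le m/2$. Centered words are live, because $B-q\ge2m-2$. A letter $a$ is *greedy* after $u$ if it minimizes $|x(ua)|$.

**Lemma 3.** *Greedy letters preserve being live and being centered. A live word is centered after $qB$ greedy letters. The empty word becomes centered after finitely many greedy letters.*

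*Proof.* For live $u$ and greedy $a$, equation (3) gives
$$|x(ua)|\le\max\{m/2,\ d|x(u)|+1-1/q-\mu m\}\le\max\{m/2,\ |x(u)|-1/q\}.$$
The second inequality uses $|x(u)|/q\le\mu m-1$. This proves the first two claims.

Suppose that greedy letters never center the empty word. Then each step either uses $-\mu$ and leaves an offset above $m/2$, or uses $\mu$ and leaves an offset below $-m/2$. By (3), a step of one kind is followed by a step of the same kind. In the limit, $\Phi(0,(-\mu)^\omega)\ge c$ or $\Phi(0,\mu^\omega)\le c$. Both contradict the assumption that $v$ is interior. ∎

The next lemma steers the residue of an arbitrary orbit while keeping a given word live.

**Lemma 4.** *There is a constant $D_0$ with the following property. For every live $u$, all integers $n$ and $\rho$, and every $D\ge D_0$, there is a word $w\in\Sigma^D$ such that $uw$ is live and $f_w(n)\equiv\rho\pmod q$.*

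*Proof.* Write $m=gq^j$, where $j\ge1$ and $g<q$ is a power of two. Write $P^j=1+qe$, and put $D_0=qB+j+2$.

We take $w=y\,a\,b\,y'$. Here $y$ consists of $D-j-2$ greedy letters after $u$, so that $uy$ is centered, and $y'$ has length $j$. Let $n^*=f^{j+1}(f_y(n))$.

Each of $m,md,\dots,md^{j-1}$ is a multiple of $q$. By Lemma 1(1), the orbit of $n$ just before the last letter of $w$ therefore equals
$$n^*+gP^ja+gqP^{j-1}b+(\text{a multiple of }gq^2).$$
One more step gives, whatever $y'$ is,
$$f_w(n)\equiv f(n^*+ga)+g(ea+b)\pmod q. \tag{5}$$

Modulo $g$, the right side is $n^*+\lfloor(n^*+ga)/q\rfloor$. As $a$ runs through $q$ consecutive integers, this floor runs through at least $g$ consecutive integers. So we can choose $a$ to make (5) agree with $\rho$ modulo $g$, and then choose $b$ to make it agree modulo $q$. Both can be taken with absolute value at most $q/2\le\mu$.

We check that $uyab$ is live. If $q\ge4$, then (3) gives $|x(uya)|\le(q/2+1)m$, and then
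$$|x(uyab)|\le(9q/8+3/2)m\le(q^2-1)m/2\le B-q.$$
If $q=2$, then $g=1$, so $a$ is unconstrained and we choose it greedily. Only the parity of $b$ matters. We take $b=0$, or $b=\pm1$ with sign opposite to the current offset. Then $|x(uyab)|\le m+1\le B-q$.

Finally, choose $y'$ greedily. ∎

**Upper bound.** Choose $T=O(\log(1/\eta))$ such that $2X(d/m)d^{-T}<\eta$. Store the pair $(|u|,n(u))$ while $|u|<T$ and $|x(u)|<X$. There are at most $2X$ such pairs for each length.

Move to an accepting sink if $x(u)\ge X$, and to a rejecting sink if $x(u)\le-X$. Both verdicts are correct by (4). If neither has happened by length $T$, then (4) gives $|\mathsf{DSLow}-v|<\eta$ on all continuations, and either sink will do.

**Lower bound.** Let an $\eta$-accurate deterministic parity automaton have $N$ states. Let $t^*$ be the largest integer with $(m/d)\eta d^{t^*}\le1$. We show that $t^*=O(N)$.

Call a state *open* if some word is accepted from it and some word is rejected from it. For $|u|\le t^*$, the automaton accepts $uW$ when the quantity in (4) is at least $1$, and rejects when it is at most $-1$. Considering the continuations $(\pm\mu)^\omega$ for the first implication, and all continuations for the second, we get
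$$u\text{ is live}\ \Longrightarrow\ u\text{ reaches an open state}\ \Longrightarrow\ |x(u)|<X\qquad(|u|\le t^*). \tag{6}$$

By Lemma 3, there are an infinite word and a constant $t_0$ such that all prefixes of length at least $t_0$ are live. Since $c\ne0$, we may enlarge $t_0$ so that
$$|c|\,d^{t_0}(d-1)>2X. \tag{7}$$
Two prefixes $u$ and $uy$ with distinct lengths in $[t_0,t_0+N]$ reach the same state.

Put $K=(2X)^{2X}$ and $u_i=uy^i$ for $0\le i\le K$. All the words $u_i$ reach that state. Define
$$n_i(w)=n(u_iw),\qquad Y_t=\{w\in\Sigma^t:u_0w\text{ is live}\},$$
and set
$$D_1=2X(D_0+1),\qquad D=t^*-|u_K|-D_1 .$$
Since $|u_K|=O(N)$, it suffices to prove $D=O(N)$. We may assume $D\ge D_0$.

*Step 1: on $Y_D$, the value of $n_0$ determines the value of each $n_i$.*

Suppose $w,w'\in Y_D$ satisfy $n_0(w)=n_0(w')$ and $n_i(w)<n_i(w')$. For $G\ge1$,
$$f(n+G)-f(n)=G+\lfloor(n+G)/q\rfloor-\lfloor n/q\rfloor .$$
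So the difference between two orbits never decreases when they read the same letter. It increases when the lower orbit is congruent to $-1$ modulo $q$.

Use Lemma 4 to bring the orbit of $n_i(w)$ to that residue in $D_0$ letters, keeping the extension of $u_0w$ live. Then append one more letter that keeps it live. After $2X$ repetitions we have a word $r$ of length $D_1$ such that $u_0wr$ is live and $n_i(w'r)-n_i(wr)>2X$.

The word $u_0w'r$ has the same offset as $u_0wr$, so it is live too. By (6), both reach open states. The words $u_iwr$ and $u_iw'r$ reach the same two states and have length at most $t^*$. Hence their offsets lie in $(-X,X)$, which is a contradiction.

*Step 2: there are $i<i'$ such that $n_{i'}-n_i$ is constant on $Y_D$.*

By (6), the function $w\mapsto n_i(w)-\lfloor cd^{|u_i|+D}\rfloor$ maps $Y_D$ into $\{-X+1,\dots,X\}$. By Step 1 it factors through $n_0$, which takes at most $2X$ values on $Y_D$. There are at most $K$ such functions and $K+1$ indices, so two indices give the same function.

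*Step 3: if $D_0<t\le D$ and $n_{i'}-n_i$ equals the constant $z$ on $Y_t$, then it equals $z/d$ on $Y_{t-1}$.*

Every $w\in Y_{t-1}$ has a one-letter extension in $Y_t$. Cancelling the contribution of that letter gives
$$f(n_{i'}(w))=f(n_i(w))+z. \tag{8}$$
By Lemma 4, $n_i$ takes every residue modulo $q$ on $Y_{t-1}$. By Lemma 1(1), $f(n_i(w))$ then takes every residue modulo $P$ except $q$.

If $P\nmid z$, some $w$ makes the right side of (8) congruent to $q$ modulo $P$. No value of $f$ has this residue. Hence $P\mid z$, and the right side of (8) equals $f(n_i(w)+z/d)$. The claim follows because $f$ is injective.

*Step 4: divisibility.*

By Steps 2 and 3, $n_{i'}-n_i$ equals an integer $z_0$ on the non-empty set $Y_{D_0}$, and $z_0d^{D-D_0}$ is also an integer. Since $P$ and $q$ are coprime, $q^{D-D_0}$ divides $z_0$.

By (6), $z_0$ is within $2X$ of $cd^{D_0}(d^{|u_{i'}|}-d^{|u_i|})$. Thus $z_0\ne0$ by (7), and $|z_0|\le2^{O(N)}$. It follows that $D=O(N)$. ∎

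### A.2 Proof of Theorem 4

We begin with a counting form of the Chinese-remainder encoding of Manders and Adleman.

**Lemma 5.** *Given integers $M\ge4$, $r$, and $T\le M$ in binary, it is $\#\mathsf P$-hard to count the integers $t\in[0,T)$ such that $M\mid t(t-r)$.*

*Proof.* Counting the sets $I\subseteq\{1,\dots,\ell\}$ with $\sum_{i\in I}w_i\le\beta$, for positive integers $w_i$ and $\beta$, is $\#\mathsf P$-hard (see Dyer and Frieze 1988).

Put $S=1+\beta+\sum_iw_i$. Let $M_i$ be the least power of the $i$-th prime that is at least $4\ell S$. Choose $b_i$ coprime to $M_i$ with
$$w_i/S\le b_i/M_i\le w_i/S+2/M_i .$$
Set $M=\prod_iM_i$, $r_i=b_iM/M_i$, and $r=\sum_ir_i$.

Modulo the prime power $M_i$, the number $r\equiv r_i$ is a unit. So $t(t-r)\equiv0$ iff $t\equiv0$ or $t\equiv r_i$. The roots modulo $M$ are therefore the $2^\ell$ distinct sums $t_I=\sum_{i\in I}r_i$.

The number $St_I/M$ exceeds $\sum_{i\in I}w_i$ by an amount in $[0,1/2]$. Hence $0\le t_I<M$, and $I$ is a solution iff $t_I<T$, where $T=\lceil M(\beta+1)/S\rceil$. ∎

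Fix an instance of Lemma 5, with answer $Z$. Put
$$Q(t)=\frac{t(t-r)}M,\qquad \sigma(\theta)=\sum_{0\le t<T}\{Q(t)+\theta\}.$$
Then
$$\sigma\!\left(-\tfrac1{2M}\right)-\sigma\!\left(\tfrac1{2M}\right)=Z-\frac TM .$$
It therefore suffices to compute $\sigma(\theta)$ to within $1/8$ for each $\theta=\pm1/(2M)$.

Set $L=100M$ and $\Lambda=ML$. Choose the least $k\ge2p+6$ with $q\ge\Lambda^{10}$, so that $k=O(\log M)$. For every integer $n$ and every $t\le\Lambda$, we have $d^t\le2$ and
$$d^tn-f^t(n)=\sum_{s<t}d^{t-1-s}\{f^s(n)/q\}\in[0,2\Lambda]. \tag{9}$$
Repeated squaring approximates these powers $d^t$ to polynomially many bits in polynomial time.

**What the oracle provides.** Let $\varphi(n)=\Phi(n,0^\omega)$. By Lemma 1, $\varphi$ is non-decreasing, $n-q<\varphi(n)\le n$, and $\varphi(f(n))=d\varphi(n)$.

Given an integer $n$, write $n=Ph+ma_2$. Then write $qh=2^p(Pa_0+qa_1)$. Both steps are possible by Euclid's algorithm, since $P$ is odd and $2^p$ divides $q$. Now $n(a_0a_1)=qh$ and $n(a_0a_1a_2)=n$, so
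$$\mathsf{DSLow}(a_0a_1a_20^\omega)=\frac{\varphi(n)}{md^2}.$$

We have $md^24^{-k}\le q^{-1/2}/2$. Binary search on $v$ therefore gives an estimate $\tilde\varphi(n)$ within $q^{-1/2}$ of $\varphi(n)$, whatever the oracle answers on near-ties. All integers queried below exceed $q$, so only positive thresholds are needed.

We can also *locate a jump* in an integer interval. Repeatedly split the interval in half, and keep a half on which $\tilde\varphi$ has the larger average slope. If $\varphi$ rises by at least $A$ over an interval of length $J$, this finds an integer $n$ in the interval with
$$\varphi(n+1)-\varphi(n)\ge A/J-4q^{-1/2}. \tag{10}$$

**Encoding the polynomial.** Put
$$\alpha_1=\left\{\frac{1-r}M+\frac1\Lambda\right\},\qquad \alpha_2=\frac2M,\qquad n^\circ=q^2\lfloor q\alpha_2\rfloor+q\lfloor q\alpha_1\rfloor .$$
For integers $t$, we have $\alpha_1t+\alpha_2\binom t2\equiv Q(t)+t/\Lambda\pmod1$.

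The function $\varphi$ rises by more than $q$ on $[n^\circ,n^\circ+2q]$. Using (10), find $n$ in this interval with $\varphi(n+1)-\varphi(n)\ge1/4$.

For this $n$ we have $n/q^2\equiv\alpha_1+O(1/q)\pmod1$ and $n/q^3=\alpha_2+O(1/q)$. Expanding $d^t=(1+1/q)^t$ gives, for $0\le t\le\Lambda$,
$$\frac{d^tn}q\equiv\frac nq+Q(t)+\frac t\Lambda+O(\Lambda^3/q)\pmod1. \tag{11}$$

**Adjusting the constant term.** We do not control $n/q$ modulo one. The drift $t/\Lambda$ in (11) compensates for this. Choose $0\le i<L$ such that $n/q+i/L$ is within $1/L$ of $\theta$ modulo one, and put $t_0=Mi$. Then $t_0+T\le\Lambda$, and $Q(t_0+t)\equiv Q(t)\pmod1$.

By (9), we can compute an integer interval of length $6\Lambda$ around $d^{t_0}n$ that contains both $f^{t_0}(n)$ and $f^{t_0}(n+1)$. The function $\varphi$ rises by at least $1/4$ on this interval. Using (10), find $n'$ in it with
$$\varphi(n'+1)-\varphi(n')\ge\frac1{30\Lambda}. \tag{12}$$

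For $0\le t\le T$, equation (9) gives $f^t(n')=d^{t_0+t}n+O(\Lambda)$. By (11), $f^t(n')/q$ is then within $3/L$ of $Q(t)+\theta$ modulo one.

The number $Q(t)+\theta$ is at distance at least $1/(2M)$ from every integer, and $1/(2M)>3/L+1/q$. Therefore
$$\big|\{f^t(n')/q\}-\{Q(t)+\theta\}\big|\le3/L, \tag{13}$$
and $f^t(n')\not\equiv-1\pmod q$. By induction, the second fact gives $f^T(n'+1)=f^T(n')+1$.

**Recovering the iterate.** Let $n''=f^T(n')$. We have shown that
$$\varphi(n'')=d^T\varphi(n'),\qquad\varphi(n''+1)=d^T\varphi(n'+1).$$
From $\tilde\varphi(n')$ and $\tilde\varphi(n'+1)$, compute a number $y$ within $3q^{-1/2}$ of the midpoint of these two values.

By (12) and monotonicity of $\varphi$, an integer $z\in[n',2n']$ satisfies $\tilde\varphi(z)<y$ if and only if $z\le n''$. Binary search therefore finds $n''$ exactly.

Finally, (9) and (13) give
$$\big|(d^Tn'-n'')-\sigma(\theta)\big|\le\frac{3M}L+\frac{2M^2}q<\frac1{16}.$$
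Approximating $d^Tn'$ to within $1/16$ yields $\sigma(\theta)$ to within $1/8$. Doing this for both values of $\theta$ determines $Z$ in polynomial time. ∎
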